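# Exact Comparison of Batch Samplers for the Mean Square Stability of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest step size at which SGD is mean square stable near an interpolating minimum is known exactly when batches are drawn uniformly. We ask how much it can change when they are drawn in another way. For any two unbiased samplers, we show that the worst-case ratio of their thresholds equals the largest ratio of two explicit quadratic forms on tuples of positive semi-definite matrices. We apply this identity to samplers that draw $B$ examples with equal marginal probabilities. First, no such sampler doubles the uniform threshold, while a poor one can lose a factor arbitrarily close to $B$. We find both extremal constants exactly. Second, models with commuting Hessians can miss almost the entire loss. They underestimate its worst case by a factor of up to $\Theta(B/\log B)$ in general, and $\Theta(B/\log^2B)$ for least squares, with matching upper and lower bounds. Third, the worst-case loss of a given sampler is uncomputable, already for $B=2$.

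## 1 Introduction

Linear stability restricts the minima at which an optimizer can settle with a given step size. For stochastic gradient descent (SGD), mean square stability was studied by Wu et al. (2018) and Ma and Ying (2021), and Mulayoff and Michaeli (2024) obtained the threshold in closed form. The last work also contains two statements that hold for every choice of per-sample Hessians. A larger uniform batch is never less stable than a smaller one, and a uniform batch is exactly as stable as a certain mixture of full-batch and single-sample steps. However, batches are often not uniform. They may be fixed in advance, stratified (Zhao and Zhang, 2014), made diverse (Bardenet et al., 2021), or filled with augmented copies of the same examples (Hoffer et al., 2020). General guarantees for arbitrary samplers give sufficient step sizes (Gower et al., 2019), and comparing two sufficient conditions does not compare the true thresholds.

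In this paper, we ask: *given two samplers, by what factor can replacing one with the other reduce the stability threshold?* Each threshold solves its own eigenvalue problem on $d\times d$ matrices, and we take the worst case over all Hessians. We show that both eigenvalue problems can be eliminated. What remains is an optimization over Gram matrices of positive semi-definite (PSD) matrices.

These Gram matrices also describe quantum correlations, with commuting matrices playing the role of classical ones. This connection lets us determine how misleading the assumption of commuting Hessians can be. There are samplers that are within a constant factor of uniform sampling on every commuting problem, yet lose all but a logarithmic part of the benefit of mini-batching on a non-commuting one.

**Contributions.**

- We give an exact formula for the worst-case ratio between the thresholds of two samplers, for every bound on the dimension and on the ranks of the Hessians (Thm. 3). The same ratio governs the optimal convergence rates (Prop. 4).
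- We characterize when two samplers are equivalent and, for normalized weights, when one dominates the other (Prop. 5).
- We find the best possible gain and the worst possible loss relative to uniform batches (Thm. 6).
- We determine, up to absolute constants, how large the loss can be given its value on commuting problems (Thm. 7).
- We prove that the worst-case loss is uncomputable, and that the ratio between two samplers cannot be approximated within any constant factor (Thm. 8).

## 2 Background: Linearized dynamics under a general sampler

Consider the loss $\frac1n\sum_{i=1}^n\ell_i$, with $n\ge2$, near an interpolating minimum $\theta^*=0$. Thus $\nabla\ell_i(0)=0$ and $H_i=\nabla^2\ell_i(0)\succeq0$. A *problem* is a tuple $(H_1,\dots,H_n)$ of real PSD matrices of a common size, not all zero. Every such tuple arises from quadratic losses, and tuples with ranks at most one are exactly those of least squares regression.

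**Definition 1 (Samplers and designs).** A *sampler* $\mathsf S$ is a finitely supported distribution of weights $w\in[0,\infty)^n$ with $\mathbb E w_i=1/n$ for all $i$. It is a *design of batch size $B$* if $w=\frac1B\mathbf 1_{\mathfrak B}$ for a random set $\mathfrak B$ of size $B$. The *uniform design* $\mathsf U$ gives all such sets the same probability.

For a tuple $X=(X_1,\dots,X_n)$, write $X_w=\sum_iw_iX_i$ and $\bar X=\frac1n\sum_iX_i$. The linearized dynamics are

$$\theta_{t+1}=(I-\eta H_{w_t})\theta_t,\qquad w_t\sim\mathsf S\ \text{ i.i.d.}$$

They are *stable* if $\sup_t\mathbb E\|\theta_t\|^2<\infty$ for every $\theta_0$. Every $H_i$ vanishes on the null space of $\bar H$, so that component of $\theta_t$ never moves. We discard it and assume $\bar H\succ0$.

Throughout, $\|\cdot\|$ is the Frobenius norm on matrices and logarithms are natural. Put $\Gamma_{\mathsf S}=\mathbb E[ww^{\mathrm T}]$ and

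$$\mathcal E_{\mathsf S}(X)=\mathbb E\|X_w\|^2=\sum_{i,j}(\Gamma_{\mathsf S})_{ij}\operatorname{Tr}(X_iX_j),\qquad \mathcal M(X)=\frac1n\sum_i\|X_i\|^2 .$$

For the uniform design, counting the batches that contain a given pair gives

$$\mathcal E_{\mathsf U}(X)=p\,\mathcal M(X)+(1-p)\|\bar X\|^2,\qquad p=\frac{n-B}{B(n-1)}.\tag{1}$$

The threshold of Mulayoff and Michaeli extends routinely to general samplers. We need it in the following form (see App. A).

**Lemma 2 (Stability threshold).** The dynamics with step size $\eta>0$ are stable if and only if $\eta\le\eta^*_{\mathsf S}$, where

$$\frac2{\eta^*_{\mathsf S}}=\max_{0\ne\Sigma\succeq0}\frac{\mathcal E_{\mathsf S}\big(\Sigma^{1/2}H_1\Sigma^{1/2},\dots,\Sigma^{1/2}H_n\Sigma^{1/2}\big)}{\operatorname{Tr}(\Sigma\bar H\Sigma)}.\tag{2}$$

## 3 Comparison of samplers

For two samplers on the same $n$ examples, the worst-case cost of replacing $\mathsf T$ by $\mathsf S$ is

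$$R(\mathsf S,\mathsf T)=\sup_{\text{problems}}\ \eta^*_{\mathsf T}/\eta^*_{\mathsf S}.$$

We write $R^{\rm ls}$ for the supremum over least squares problems, and $R^{\rm com}$ for the supremum over problems whose Hessians commute. Our first result evaluates all three (see Sec. 3.4).

**Theorem 3 (Comparison formula).** Let $d,r\in\mathbb N\cup\{\infty\}$, and let $\mathcal C$ be the class of problems with dimension at most $d$ and all ranks at most $r$. For any samplers $\mathsf S,\mathsf T$,

$$\sup_{H\in\mathcal C}\frac{\eta^*_{\mathsf T}(H)}{\eta^*_{\mathsf S}(H)}=\sup_{X\in\mathcal C}\frac{\mathcal E_{\mathsf S}(X)}{\mathcal E_{\mathsf T}(X)}.\tag{3}$$

Moreover, $R^{\rm com}$ equals the value for $d=1$. In particular, $1\le R^{\rm com}\le R^{\rm ls}\le R$.

The two ratios in (3) generally differ on a given tuple. It is their suprema that agree.

The number $R$ also compares speeds of convergence. Let $\rho_{\mathsf S}(\eta)=\lim_t\big(\max_{\|\theta_0\|=1}\mathbb E\|\theta_t\|^2\big)^{1/t}$. The best rate attainable with a constant step size is $\gamma_{\mathsf S}=\sup_{\eta>0}(1-\rho_{\mathsf S}(\eta))$. We prove the following in App. A.

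**Proposition 4 (Convergence rates).** The supremum of $\gamma_{\mathsf T}/\gamma_{\mathsf S}$ over all problems is $R(\mathsf S,\mathsf T)$.

### 3.1 Dominance and extremal designs

We begin with the qualitative comparison (see App. B).

**Proposition 5 (Equivalence and dominance).**

1. Two samplers have the same threshold on every problem if and only if $\Gamma_{\mathsf S}=\Gamma_{\mathsf T}$.
2. Suppose the weights of both samplers sum to one. Then $\eta^*_{\mathsf S}\ge\eta^*_{\mathsf T}$ on every problem if and only if $\Gamma_{\mathsf S}\preceq\Gamma_{\mathsf T}$.
3. If two designs of the same batch size have $\Gamma_{\mathsf S}\ne\Gamma_{\mathsf T}$, then each has a strictly larger threshold than the other on some scalar problem.

The mixture equivalence and the batch size monotonicity of Mulayoff and Michaeli are instances of the first two statements. By the third, no design dominates another at a fixed batch size unless they are equivalent. We therefore ask how much can be won or lost (see App. B).

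**Theorem 6 (Best gain and worst loss).** For every design $\mathsf S$ of batch size $B$ and every problem,

$$\frac1B+\frac{(B-1)^2}{B(n-1)}\ \le\ \frac{\eta^*_{\mathsf S}}{\eta^*_{\mathsf U}}\ \le\ 1+\frac{(B-1)(n-B)}{B(n-1)}\ <\ 2 .$$

If $B$ divides $n$, the design that draws a uniform block of a fixed partition attains both bounds, on two different scalar problems.

More generally, let $\mathsf S$ be any sampler and $\pi_i=\mathbb P(w_i>0)$. Let $\mathsf P$ include the examples independently, with probabilities $\pi_i$ and weights $1/(n\pi_i)$. Then $\eta^*_{\mathsf S}\le2\eta^*_{\mathsf P}$ on every problem.

Thus, even with full knowledge of the Hessians, arranging examples into diverse batches cannot double the stable step size. By Prop. 4, it cannot double the convergence rate either. A larger gain requires changing the inclusion probabilities.

### 3.2 Commuting and non-commuting Hessians

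Since the gain is small, the main concern about a design is its loss

$$L(\mathsf S)=R(\mathsf S,\mathsf U)\in[1,B],$$

where $\mathsf U$ has the same batch size. Define $L^{\rm ls}$ and $L^{\rm com}$ likewise. One might hope to certify a design by checking it on scalar problems, which determines $L^{\rm com}$. The next theorem shows what such a check guarantees (see App. C).

**Theorem 7 (The cost of assuming commutativity).** Let $B\ge2$.

1. Every design of batch size $B$ satisfies
$$L\le4B\,\frac{\log(6L^{\rm com})}{\log B},\qquad L^{\rm ls}\le8B\,\frac{\log^2(6L^{\rm com})}{\log^2B}.$$
2. For every even $q\ge2$, there are designs $\mathsf S$ and $\mathsf S'$ of batch size $B$ with
$$L^{\rm com}(\mathsf S)\le20B^{2/q},\quad L(\mathsf S)\ge\frac B{4q},\qquad\text{and}\qquad L^{\rm com}(\mathsf S')\le6B^{2/q},\quad L^{\rm ls}(\mathsf S')\ge\frac B{2q^2}.$$

Consequently, over all $n$ and all designs of batch size $B$,

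$$\sup\frac{L}{L^{\rm com}}=\Theta\Big(\frac B{\log B}\Big),\qquad\sup\frac{L^{\rm ls}}{L^{\rm com}}=\Theta\Big(\frac B{\log^2B}\Big).$$

The two statements match up to constants for all even $q\le2\lceil\log B\rceil$. Hence a loss of order $B^{\epsilon}$ on commuting problems allows a loss of order $\epsilon^2B$ on least squares and $\epsilon B$ in general, and no more. The designs in the second statement use datasets whose size is at least exponential in $B$.

### 3.3 Computing the worst case

In bounded dimension, Tarski's decision procedure determines whether (3) exceeds a given rational number, provided the samplers are rational. This covers $R^{\rm com}$. It also covers $R^{\rm ls}$, since $n$ rank-one matrices act on a space of dimension at most $n$. For general Hessians there is no such procedure (see App. D).

**Theorem 8 (Uncomputability).** Consider designs given as lists of batches with rational probabilities.

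1. Fix any $B\ge2$. No algorithm takes a design $\mathsf S$ of batch size $B$ and a rational $\epsilon>0$, and returns $L(\mathsf S)$ to within $\epsilon$.
2. Fix any $C\ge1$. No algorithm takes two designs of equal batch size and returns $R(\mathsf S,\mathsf T)$ to within a factor of $C$.

In particular, the dimension needed to come within $\epsilon$ of the worst case has no computable bound in terms of $\mathsf S$ and $\epsilon$. This holds although the threshold of each individual problem is given by an eigenvalue.

### 3.4 Derivation of the comparison formula

We now prove Thm. 3. Let $c$ be the right side of (3). For $H\in\mathcal C$, the tuples in the numerator of (2) belong to $\mathcal C$. Therefore $2/\eta^*_{\mathsf S}\le2c/\eta^*_{\mathsf T}$, which gives one inequality.

For the converse, we must turn an arbitrary tuple $X$ into a problem on which $\mathsf T$ is stable. The key observation is that *every* tuple can be made the maximizer in (2), by solving a Lyapunov equation.

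Let $X\in\mathcal C$, and restrict it to the range of $\bar X$. Set $G=\mathbb E_{\mathsf T}[X_w^2]$, so that $G\succeq\bar X^2\succ0$. The matrix

$$\Sigma=2\int_0^\infty e^{-s\bar X}Ge^{-s\bar X}\,ds$$

is positive definite and satisfies $\bar X\Sigma+\Sigma\bar X=2G$. Define

$$H_i=\Sigma^{-1/2}X_i\Sigma^{-1/2}.$$

This problem belongs to $\mathcal C$, and

$$\mathbb E_{\mathsf T}[H_w\Sigma H_w]=\Sigma^{-1/2}G\Sigma^{-1/2}=\tfrac12(\bar H\Sigma+\Sigma\bar H).$$

It follows that $\mathbb E_{\mathsf T}[(I-2H_w)\Sigma(I-2H_w)]=\Sigma$. Given $\theta_0$, choose $\alpha$ with $\theta_0\theta_0^{\mathrm T}\preceq\alpha\Sigma$. By induction, $\mathbb E[\theta_t\theta_t^{\mathrm T}]\preceq\alpha\Sigma$ for all $t$, under $\mathsf T$ with $\eta=2$. Thus $\eta^*_{\mathsf T}\ge2$.

On the other hand, $\operatorname{Tr}(\Sigma\bar H\Sigma)=\operatorname{Tr}(\bar X\Sigma)=\operatorname{Tr}G=\mathcal E_{\mathsf T}(X)$. Using this $\Sigma$ in (2) gives

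$$\frac{\eta^*_{\mathsf T}}{\eta^*_{\mathsf S}}\ge\frac2{\eta^*_{\mathsf S}}\ge\frac{\mathcal E_{\mathsf S}(X)}{\mathcal E_{\mathsf T}(X)},$$

which proves (3).

Finally, commuting Hessians split the dynamics into scalar problems, and each threshold is the minimum of the scalar thresholds. A ratio of two minima is at most the largest coordinatewise ratio, so $R^{\rm com}$ is the value for $d=1$.

It remains to justify the lower bound $1\le R^{\rm com}$. We assert and use it only when the weights of $\mathsf T$ sum to one, as they do for every design. In that case, the all-ones tuple has $\mathcal E_{\mathsf T}=1\le\mathcal E_{\mathsf S}$. For unnormalized $\mathsf T$ the ratios are positive but can be smaller than one. ∎

## 4 Examples

**The smallest non-commutative effect.** Let $n=5$ and $B=2$, and let $\mathsf S$ draw a uniform edge $\{j,j+1\}$ of the pentagon. For scalars $x_j\ge0$, put $a=\sum x_j^2$, $b=\sum x_jx_{j+1}$ and $s=(\sum x_j)^2$. Then

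$$\frac{\mathcal E_{\mathsf S}(x)}{\mathcal E_{\mathsf U}(x)}=\frac{4a+4b}{3a+s}.$$

Clearly $a+2b\le s$. Since the pentagon has no triangle, $b\le s/4$ (Motzkin and Straus, 1965). Hence

$$4a+4b=\tfrac{18}5a+\tfrac25(a+2b)+\tfrac{16}5b\le\tfrac65(3a+s),$$

with equality at $x=(1,1,0,0,0)$. So $L^{\rm com}=6/5$.

Now let $X_j$ be the projection onto the line at angle $\pi j/5$ in the plane, a configuration used by Fawzi et al. (2015). Then $\mathcal E_{\mathsf S}(X)=(11+\sqrt5)/16$ and $\mathcal E_{\mathsf U}(X)=11/16$. Therefore $L^{\rm ls}\ge1+\sqrt5/11>6/5$.

Five examples are necessary. For $n\le4$, every entrywise nonnegative PSD matrix is a sum of matrices $xx^{\mathrm T}$ with $x\ge0$ (Maxfield and Minc, 1962). Applying this to $(\operatorname{Tr}X_iX_j)_{ij}$ gives $R=R^{\rm com}$.

**Weakly correlated batches.** Consider least squares with features $z$ uniform on $\{\pm1\}^B$, each repeated $B$ times. Here $H_z=zz^{\mathrm T}$ and $\bar H=I$. Single-sample SGD has threshold $2/B$. Uniform batches satisfy $\mathbb E[H_w^2]=(pB+1-p)I\preceq2I$, so $\eta^*_{\mathsf U}\ge1$.

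Now form each batch from $B$ noisy copies of one random point. This is the design $\mathsf S'$ of App. C.2, and we take $q=2\lceil\log B\rceil$. Up to a random sign, two members of a batch have correlation only $1/(q-1)$. On every commuting problem, this design loses at most a factor of $6e$. On the present problem, (2) with $\Sigma=I$ and (7) below give

$$\eta^*_{\mathsf S'}\le\frac{8\lceil\log B\rceil^2}{B}.$$

## 5 Related work

Mulayoff and Michaeli (2024) is the closest work, and Lemma 2 follows their approach. For single-sample least squares, a variational threshold of this kind appears in Défossez and Bach (2015). Dexter et al. (2024) bound the threshold through a coherence measure of the Hessians. Scalar and commuting models serve as a tractable case, for instance, in the momentum analysis of Andreyev et al. (2026). We are not aware of earlier work that determines the worst-case ratio between the thresholds of two general samplers.

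Our samplers are the nonnegative sampling vectors of Gower et al. (2019), up to scaling. Their expected smoothness bounds apply beyond quadratics, but give only sufficient step sizes. Stratified and determinantal batches reduce gradient variance (Zhao and Zhang, 2014; Bardenet et al., 2021). This is consistent with Thm. 6, because the threshold depends on an uncentered second moment. Prop. 5 is in the spirit of the classical non-existence of uniformly best procedures in survey sampling (Godambe, 1955).

The Gram matrices in (3) form the completely positive semidefinite cone of Laurent and Piovesan (2015). Sikora and Varvitsiotis (2017) expressed the entangled value of a game through this cone, and Ji et al. (2020) proved that this value is uncomputable. Thm. 8 rests on their results, and our part is the reduction to batch designs. The product argument for its second statement follows Dinur and Steurer (2014).

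The rank-one construction in Thm. 7 adapts the noisy cube of Khot and Vishnoi (2005). Building on Kempe et al. (2010), Buhrman et al. (2012) used it to obtain a Bell violation of order $k/\log^2k$ with $k$ outputs. To remove one logarithm, we symmetrize over many independent copies. The intuition comes from the Gaussian limit of symmetric statistics (Dynkin and Mandelbaum, 1983), though we need a bound uniform in the dimension. Our upper bounds use Gaussian rounding, in the spirit of Charikar et al. (2006).

## 6 Conclusion

We reduced the worst-case comparison of two samplers to a ratio of quadratic forms on PSD matrices. Relative to uniform batches, a design gains less than a factor of two and can lose almost a factor of $B$. Commuting models can hide nearly all of this loss, and its exact value is uncomputable.

Our analysis concerns linearized dynamics at interpolating minima, with batches independent across iterations. It does not cover reshuffling or samplers that adapt to the iterate. We leave open whether Thm. 7 can be attained with $n$ polynomial in $B$, and whether $L$, unlike the general ratio $R$, can be approximated within a constant factor.

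## Appendix A. Proofs of Lemma 2 and Proposition 4

### A.1 The threshold

The second moment of $\theta_t$ evolves by the map

$$\mathcal Q(\Sigma)=\mathbb E[(I-\eta H_w)\Sigma(I-\eta H_w)].$$

This map is self-adjoint on symmetric matrices and preserves the PSD cone. The matrices $\theta_0\theta_0^{\mathrm T}$ span the symmetric matrices. Hence $\max_{\|\theta_0\|=1}\mathbb E\|\theta_t\|^2$ equals $\|\mathcal Q^t\|_{\rm op}=\|\mathcal Q\|_{\rm op}^t$ up to factors depending only on the dimension. So $\rho_{\mathsf S}(\eta)=\|\mathcal Q\|_{\rm op}$, and stability is equivalent to $\rho_{\mathsf S}(\eta)\le1$.

Split a symmetric matrix as $Z=Z_+-Z_-$, and let $|Z|=Z_++Z_-$. All four products $\langle Z_\pm,\mathcal QZ_\pm\rangle$ are nonnegative, so $|\langle Z,\mathcal QZ\rangle|\le\langle|Z|,\mathcal Q|Z|\rangle$. The operator norm is therefore attained by the quadratic form on a PSD matrix. Expanding that form gives

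$$1-\rho_{\mathsf S}(\eta)=\min_{\Sigma\succeq0,\ \|\Sigma\|=1}\Big\{2\eta\operatorname{Tr}(\Sigma\bar H\Sigma)-\eta^2\mathcal E_{\mathsf S}\big((\Sigma^{1/2}H_i\Sigma^{1/2})_i\big)\Big\}.\tag{4}$$

For $\eta>0$, this is nonnegative exactly when $\eta\le\eta^*_{\mathsf S}$, and positive exactly when $\eta<\eta^*_{\mathsf S}$. ∎

### A.2 Convergence rates

Let $R=R(\mathsf S,\mathsf T)$. By Thm. 3, $\mathcal E_{\mathsf S}\le R\,\mathcal E_{\mathsf T}$ on PSD tuples. Here $R$ is finite, because the weights are bounded and $\mathcal E_{\mathsf T}(X)\ge\|\bar X\|^2$. From (4),

$$1-\rho_{\mathsf S}(\eta/R)\ge(1-\rho_{\mathsf T}(\eta))/R,$$

and hence $\gamma_{\mathsf T}/\gamma_{\mathsf S}\le R$.

Conversely, take any problem and append a coordinate in which every example has curvature $\mu>0$. The rate of the enlarged problem is

$$\sup_\eta\min\{1-\rho_{\mathsf S}(\eta),\ 2\eta\mu-\eta^2\mu^2\mathcal E_{\mathsf S}(\mathbf 1)\},$$

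where $\rho_{\mathsf S}$ refers to the original problem. This rate is at most $2\mu\eta^*_{\mathsf S}$. For each fixed $\eta<\eta^*_{\mathsf S}$, it is at least $2\eta\mu-O(\mu^2)$ as $\mu\to0$. The same holds for $\mathsf T$, so the ratio of the rates tends to $\eta^*_{\mathsf T}/\eta^*_{\mathsf S}$. ∎

## Appendix B. Proofs of Proposition 5 and Theorem 6

### B.1 Equivalence and dominance

Let $\Lambda=\Gamma_{\mathsf T}-\Gamma_{\mathsf S}$. On a scalar problem $x$, we have $\eta^*_{\mathsf S}=2\bar x/(x^{\mathrm T}\Gamma_{\mathsf S}x)$.

**First statement.** If $\Lambda=0$, the thresholds agree by (2). If they always agree, then $x^{\mathrm T}\Lambda x$ vanishes on the positive orthant, so $\Lambda=0$.

**Second statement.** If $\Lambda\succeq0$, then $\mathcal E_{\mathsf S}\le\mathcal E_{\mathsf T}$, since Gram matrices are PSD. For the converse, normalization gives $\Gamma_{\mathsf S}\mathbf 1=\Gamma_{\mathsf T}\mathbf 1=\mathbf 1/n$, so $\Lambda\mathbf 1=0$. For any $y\in\mathbb R^n$ and small $\epsilon>0$, the vector $x=\mathbf 1+\epsilon y$ is a scalar problem. Dominance gives $0\le x^{\mathrm T}\Lambda x=\epsilon^2y^{\mathrm T}\Lambda y$.

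**Third statement.** Every design of batch size $B$ has $\Gamma_{ii}=1/(nB)$. A nonzero $\Lambda$ thus has zero trace and is indefinite. The preceding argument supplies both scalar problems. ∎

### B.2 Extremal designs

For a design $\mathsf S$ and a PSD tuple $X$,

$$\max\Big\{\frac{\mathcal M(X)}B,\ \|\bar X\|^2\Big\}\le\mathcal E_{\mathsf S}(X)\le\min\Big\{\mathcal M(X),\ \frac nB\|\bar X\|^2\Big\}.\tag{5}$$

The bounds $\|\bar X\|^2\le\mathcal E_{\mathsf S}\le\mathcal M$ are Jensen's inequality. The other two follow from $\operatorname{Tr}(X_iX_j)\ge0$ and $0\le\Gamma_{ij}\le\Gamma_{ii}=1/(nB)$. Combining (5) with (1) yields

$$p+(1-p)\frac Bn\le\frac{\mathcal E_{\mathsf U}(X)}{\mathcal E_{\mathsf S}(X)}\le pB+1-p.$$

These are the constants in Thm. 6, and Thm. 3 transfers the bounds to thresholds.

For a fixed partition, the indicator of one block makes both upper bounds in (5) equalities. The indicator of a set containing one element of each block makes both lower bounds equalities. This proves sharpness.

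For a general sampler, Cauchy–Schwarz gives $\mathbb Ew_i^2\ge1/(n^2\pi_i)$. Therefore

$$\mathcal E_{\mathsf P}(X)=\|\bar X\|^2+\sum_i\frac{1-\pi_i}{n^2\pi_i}\|X_i\|^2\le\|\bar X\|^2+\sum_i\mathbb E_{\mathsf S}[w_i^2]\,\|X_i\|^2\le2\mathcal E_{\mathsf S}(X).\qquad∎$$

## Appendix C. Proof of Theorem 7

### C.1 Upper bounds

Let $k=1$ for general tuples and $k=2$ for rank-one tuples. By Thm. 3, we must show

$$\frac{\mathcal E_{\mathsf S}(X)}{\mathcal E_{\mathsf U}(X)}\le\beta:=2B\Big(\frac{2\log(6L^{\rm com})}{\log B}\Big)^k.$$

Since $L^{\rm com}\ge1$ and $\log B\le\frac{2k}eB^{1/(2k)}$, we have $\beta\ge2\sqrt B$. If $n<2B$, then Thm. 6 gives $L<2$. We may thus assume $n\ge2B$, so that $p\ge1/(2B)$.

Normalize $\mathcal M(X)=1$, and put $W=\mathcal E_{\mathsf S}(X)\le1$ and $\Delta=\mathcal E_{\mathsf U}(X)\ge1/(2B)$. If $\Delta\ge B^{-1/2}$, we are done. Otherwise $s=\log(1/\Delta)\ge\frac12\log B$.

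Write $a_i=\|X_i\|$ and $c_{ij}=\operatorname{Tr}(X_iX_j)/(a_ia_j)\in[0,1]$. We construct random scalars $x_i\ge0$ satisfying

$$\mathbb E[x_ix_j]=a_ia_j\phi(c_{ij}).$$

Indices with $a_i=0$ receive $x_i=0$ and are omitted from the sums below.

- In the general case, take centered jointly Gaussian $g_i$ with covariances $c_{ij}$, and set $x_i=a_i\exp(\sqrt s\,g_i-s/2)$. Then $\phi(c)=e^{sc}$.
- In the rank-one case, write $X_i=a_iv_iv_i^{\mathrm T}$ with unit $v_i$. For a standard Gaussian vector $g$, set $x_i=a_ie^{-s/2}\cosh(\sqrt s\,g^{\mathrm T}v_i)$. Then $\mathbb E[x_ix_j]=a_ia_j\cosh(s\,v_i^{\mathrm T}v_j)$, so $\phi(c)=\cosh(s\sqrt c)$.

In both cases $\phi$ is convex, being a power series with nonnegative coefficients. Also $\phi(0)=1$ and $\phi(1)\le1/\Delta$. Hence $\phi(c)\le1+c/\Delta$ on $[0,1]$, and

$$\mathbb E\,\mathcal E_{\mathsf U}(x)\le\mathcal E_{\mathsf U}(a)+\mathcal E_{\mathsf U}(X)/\Delta\le2.$$

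Let $\zeta=\mathcal E_{\mathsf S}(a)\in(0,1]$. Jensen's inequality with weights $(\Gamma_{\mathsf S})_{ij}a_ia_j/\zeta$, followed by convexity between $0$ and $W/\zeta$, gives

$$\mathbb E\,\mathcal E_{\mathsf S}(x)\ge\zeta\phi(W/\zeta)\ge\phi(W)-(1-\zeta)\ge\phi(W)-1.$$

Every realization of $x$ satisfies $\mathcal E_{\mathsf S}(x)\le L^{\rm com}\mathcal E_{\mathsf U}(x)$. Thus $\phi(W)\le3L^{\rm com}$, which in both cases implies $W\le(\log(6L^{\rm com})/s)^k$. Dividing by $\Delta\ge1/(2B)$ proves the first statement.

### C.2 The designs

For positive integers $r$ and $d$, let $\Omega=(\{\pm1\}^d)^r$ carry the uniform measure. We call the components of $z=(z^1,\dots,z^r)$ *columns*. In this subsection and the next, $\|\cdot\|_u$ is the $L^u(\Omega)$ norm, and $q'=q/(q-1)$.

Let $T_\sigma$ be the noise operator that flips each entry independently with probability $(1-\sigma)/2$. It multiplies a Fourier character of degree $m$ by $\sigma^m$. We use two standard forms of hypercontractivity (O'Donnell, 2014, Chs. 9–10):

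$$\|T_\sigma f\|_2\le\|f\|_{1+\sigma^2},\qquad\|g\|_q\le(q-1)^{m/2}\|g\|_2\quad\text{if }\deg g\le m.\tag{6}$$

Let $\Pi$ average a function over all permutations of the columns and all sign changes of whole columns. It is an orthogonal projection that commutes with $T_\sigma$. Set $N=\Pi T_\sigma$. This Markov operator preserves the uniform measure. The following lemma is proved in App. C.3.

**Lemma 9 (Hypercontractivity after symmetrization).** Let $q\ge2$ be even and $\sigma^4=1/(2q)$. There is $r_0(q,B)$ such that for all $r\ge r_0$, all $d$ and all $f:\Omega\to\mathbb R$,

$$\|Nf\|_2^2\le8\|f\|_{q'}^2+\tfrac1B\|f\|_2^2 .$$

Using (6) alone would require $\sigma^2$, rather than $\sigma^4$, to be of order $1/q$.

Now take $d=rB$ and index the examples by $\Omega\times[B]$. Draw a uniform center $y\in\Omega$, draw $z_1,\dots,z_B$ independently from $N(y,\cdot)$, and use the batch $\{(z_b,b):b\in[B]\}$. This is a design of batch size $B$ with $n\ge2B$. We use two choices of parameters:

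- $\mathsf S$ has $\sigma^4=1/(2q)$ and $r=r_0(q,B)$.
- $\mathsf S'$ has $\sigma^2=1/(q-1)$ and $r=1$.

By Lemma 9 and (6), both satisfy $\|Nf\|_2^2\le\kappa\|f\|_{q'}^2+\frac1B\|f\|_2^2$, with $\kappa=8$ and $\kappa=1$ respectively. Below, $\mathcal E$ denotes the form of either design.

**Scalar problems.** Let $x\ge0$ and $f(z)=\frac1B\sum_bx_{z,b}$. Then $\|f\|_1=\bar x$ and $\|f\|_2^2\le\mathcal M(x)$. Given $y$, the batch average has mean $Nf(y)$ and consists of independent terms. Hence

$$\mathcal E(x)\le\|Nf\|_2^2+\mathcal M(x)/B.$$

Hölder's inequality gives

$$\|f\|_{q'}^2\le(\bar x^2)^{1-2/q}\mathcal M(x)^{2/q}\le B^{2/q}\big(\bar x^2+\mathcal M(x)/B\big).$$

Since $p\ge1/(2B)$ and $1-p\ge1/2$, we have $\bar x^2+\mathcal M(x)/B\le2\mathcal E_{\mathsf U}(x)$. Altogether,

$$L^{\rm com}\le2(\kappa B^{2/q}+2)\le(2\kappa+4)B^{2/q}.$$

**A non-commuting tuple.** Let

$$X_{z,b}=X(z)=\frac1d\sum_{l=1}^rz^l(z^l)^{\mathrm T}.$$

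These matrices are PSD of rank at most $r$. They satisfy $\mathcal M(X)\ge r$ and $\bar X=\frac rdI$. Thus $\|\bar X\|^2=r/B$ and $\mathcal E_{\mathsf U}(X)\le2\mathcal M(X)/B$.

The function $X(z)$ is invariant under permutations and sign changes of columns, so

$$\mathbb E[X_w\mid y]=\sigma^2X(y)+(1-\sigma^2)\bar X.$$

Both summands are PSD, and Jensen's inequality gives

$$\mathcal E(X)\ge\sigma^4\mathcal M(X).\tag{7}$$

By Thm. 3, the loss over problems of rank at most $r$ is at least $\sigma^4B/2$. This proves the second statement.

For the final assertion of Thm. 7, take $q=2\lceil\log B\rceil$, so that $B^{2/q}\le e$. This gives the lower bounds. The upper bounds follow from the first statement, because $\log^k(6u)/u$ is bounded for $u\ge1$. ∎

### C.3 Proof of Lemma 9

Choose an integer $D$ with $\sigma^{2D}\le1/B$. For $0\le j\le D$, let $E_j$ be the projection onto the characters of degree at most $D$ that involve exactly $j$ columns. It commutes with $\Pi$, so $P_j=E_j\Pi$ is an orthogonal projection.

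A character that occurs in $\Pi f$ has even degree in every column. If it involves $j$ columns, its degree is at least $2j$. Therefore

$$\|Nf\|_2^2\le\sum_{j=0}^D\sigma^{4j}\|P_jf\|_2^2+\tfrac1B\|f\|_2^2.\tag{8}$$

We claim that if $r$ is large enough in terms of $q$ and $D$ only, then every $g$ in the range of $P_j$ satisfies

$$\|g\|_q\le2(q-1)^{j/2}\|g\|_2.\tag{9}$$

This is clear for $j=0$. For $j\ge1$, write $g=\sum_{|A|=j}g_A$, where $g_A$ collects the characters involving exactly the columns in $A\subseteq[r]$. The $g_A$ are orthogonal, and by permutation invariance they have the same $L^2$ norm. Normalize this norm to one, so that $\|g\|_2^2=\binom rj$. Since $q$ is even,

$$\|g\|_q^q=\sum_{A_1,\dots,A_q}\mathbb E[g_{A_1}\cdots g_{A_q}].$$

There are three kinds of terms.

1. *Some column lies in exactly one $A_k$.* The term vanishes, because $g_{A_k}$ has mean zero in that column.

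2. *Every column that occurs lies in exactly two of the sets.* Integrating out the columns one at a time, with Cauchy–Schwarz at each step, bounds the term by $\prod_k\|g_{A_k}\|_2=1$. This is a case of the inequality of Finner (1992). To count these terms, let $\xi_1,\dots,\xi_r$ be independent signs. Each such tuple contributes one to $\mathbb E\big(\sum_{|A|=j}\prod_{l\in A}\xi_l\big)^q$, and no tuple contributes negatively. By (6), their number is at most $(q-1)^{jq/2}\binom rj^{q/2}$.

3. *Every column that occurs lies in at least two sets, and some column lies in at least three.* At most $(jq-1)/2$ columns occur, so there are at most $C_{j,q}\,r^{(jq-1)/2}$ such tuples. By Hölder's inequality and (6), each term is at most $\prod_k\|g_{A_k}\|_q\le(q-1)^{Dq/2}$.

Since $\binom rj^{q/2}\ge(r/j)^{jq/2}$, the total of the third kind is at most $\binom rj^{q/2}$ once $r$ is large. No estimate depends on $d$, so (9) follows.

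Applying (9) to $g=P_jf$ gives

$$\|P_jf\|_2^2=\langle f,P_jf\rangle\le2(q-1)^{j/2}\|f\|_{q'}\|P_jf\|_2.$$

The sum in (8) is therefore at most $4\|f\|_{q'}^2\sum_j(q\sigma^4)^j\le8\|f\|_{q'}^2$. ∎

## Appendix D. Proof of Theorem 8

A two-player game has two disjoint finite question sets with union $Q$, a finite answer set, a rational distribution $\mu$ on pairs of questions, and a predicate $V$ with values in $\{0,1\}$. For real PSD matrices $X_{xa}$, indexed by a question and an answer, put

$$W(X)=\sum_{x,y,a,b}\mu(x,y)V(x,y,a,b)\operatorname{Tr}(X_{xa}X_{yb}),\qquad Y_x=\sum_aX_{xa}.$$

We use two known results.

**Theorem 10 (Sikora and Varvitsiotis, 2017, Result 1(ii)).** The entangled value of the game is the supremum of $W(X)$ over real PSD families, of any finite dimension, for which all $Y_x$ with $x\in Q$ equal one matrix of Frobenius norm one.

Their constraints read $\operatorname{Tr}(Y_xY_y)=1$ for all $x,y\in Q$, which is the same condition.

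**Theorem 11 (Ji et al., 2020).** There is an algorithm that maps a Turing machine to a game whose entangled value is $1$ if the machine halts, and at most $1/2$ otherwise.

Fix a machine and its game. Every construction below is effective and uses rational coefficients.

### D.1 From a game to a quadratic form

Let $\bar Y=\frac1{|Q|}\sum_xY_x$, and define

$$F(X)=\tfrac34\|\bar Y\|^2+2|Q|\sum_x\|Y_x-\bar Y\|^2-W(X).$$

If the machine halts, Thm. 10 supplies a feasible family $X^\circ$ with $W(X^\circ)\ge7/8$. Then $F(X^\circ)\le-1/8$, and every matrix in $X^\circ$ has norm at most one.

If it does not halt, then $F\ge0$ on all PSD families. To see this, let $Y=\bar Y+\sum_x|Y_x-\bar Y|$, where $|\cdot|$ is the matrix absolute value. Then $Y\succeq Y_x$ for every $x$. For each $x$, add $Y-Y_x$ to one of the matrices $X_{xa}$. All sums become $Y$, and $W$ does not decrease. By Thm. 10 and homogeneity,

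$$W(X)\le\tfrac12\|Y\|^2\le\tfrac12\Big(\|\bar Y\|+\sum_x\|Y_x-\bar Y\|\Big)^2\le\tfrac34\|\bar Y\|^2+\tfrac32|Q|\sum_x\|Y_x-\bar Y\|^2.$$

The last step uses $(u+v)^2\le\frac32u^2+3v^2$ and Cauchy–Schwarz.

### D.2 Normalizing the form

Write $F(X)=\sum_{i,j\le m}K_{ij}\operatorname{Tr}(X_iX_j)$ with $K$ symmetric. By padding with zeros, assume $m\ge B$. We next produce a form whose matrix has unit diagonal and all row sums equal to $B$.

Let $c=1+\sum_{i,j}|K_{ij}|$. Consider the following form in $2m$ matrices:

$$\frac1c\Big[F\Big(\frac{X+X'}2\Big)+\sum_i\Big(c-\frac{K_{ii}}4\Big)\|X_i-X_i'\|^2\Big].$$

Its matrix has unit diagonal. The row sums $s_i$ have the form $\frac1{2c}\sum_jK_{ij}$, so they lie in $[-1,1]$.

For each of these $2m$ indices, add three new indices with diagonal entry $1$. Join each of the three to $i$ with entry $\alpha_i=(B-s_i)/3$, and to the other two with entry $(B-1-\alpha_i)/2$. All remaining new entries are zero. The new entries are nonnegative because $B\ge2$.

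The resulting symmetric matrix $\tilde K$ has order $n=8m\ge B+2$, unit diagonal and row sums $B$. Its form $\tilde F$ has the following properties.

- If the machine does not halt, then $\tilde F\ge0$ on PSD tuples, since all added terms are nonnegative.
- If it halts, then $\tilde X=(X^\circ,X^\circ,0)$ satisfies $\tilde F(\tilde X)\le-1/(8c)$ and $\mathcal M(\tilde X)\le1$.

### D.3 From the form to a design

The matrix $\Lambda=\Gamma_{\mathsf U}-\tilde K/(nB)$ has zero diagonal and zero row sums. Let $\tau=1/(1+\sum_{i,j}|\Lambda_{ij}|)$, and give each $B$-subset the positive weight

$$\mathbb P(\mathfrak B)=\binom nB^{-1}\big(1+\tau h(\mathfrak B)\big),\qquad h(\mathfrak B)=\sum_{\{i,j\}\subseteq\mathfrak B}\Lambda_{ij}.$$

The entries of $\Lambda$ sum to zero over all pairs, and also over the pairs containing any fixed index. Hence $\sum_{\mathfrak B}h(\mathfrak B)=0$ and $\sum_{\mathfrak B\ni i}h(\mathfrak B)=0$. The weights therefore define a design $\mathsf S$.

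Fix $i\ne j$. The entries over pairs meeting $\{i,j\}$ in one element sum to $-2\Lambda_{ij}$, and those over disjoint pairs sum to $\Lambda_{ij}$. Thus

$$\sum_{\mathfrak B\ni i,j}h(\mathfrak B)=\Big[\binom{n-2}{B-2}-2\binom{n-3}{B-3}+\binom{n-4}{B-4}\Big]\Lambda_{ij}=\binom{n-4}{B-2}\Lambda_{ij},$$

where binomial coefficients with a negative lower index are zero. It follows that

$$\Gamma_{\mathsf S}=\Gamma_{\mathsf U}+\nu\Lambda,\qquad\nu=\frac{\tau\binom{n-4}{B-2}}{B^2\binom nB}>0.$$

Equivalently,

$$(1+\nu)\mathcal E_{\mathsf U}-\mathcal E_{\mathsf S}=\frac\nu{nB}\tilde F.$$

Put $t=1+\nu$ and $\delta=\nu/(8cnB)$. Since $0<\mathcal E_{\mathsf U}(\tilde X)\le1$ in the halting case, Thm. 3 gives

$$L(\mathsf S)\ge t+\delta\ \text{ if the machine halts},\qquad L(\mathsf S)\le t\ \text{ otherwise}.\tag{10}$$

Approximating $L(\mathsf S)$ to within $\delta/3$ would decide the halting problem. This proves the first statement.

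### D.4 Amplifying the gap

Given designs $\mathsf S$ and $\mathsf S'$, let $\mathsf S\otimes\mathsf S'$ draw the Cartesian product of two independent batches. We claim that

$$R(\mathsf S\otimes\mathsf S',\mathsf T\otimes\mathsf T')=R(\mathsf S,\mathsf T)\,R(\mathsf S',\mathsf T').$$

The lower bound follows from Thm. 3 applied to tuples $(X_i\otimes X'_j)_{i,j}$. For the upper bound, take a PSD tuple $(X_{ij})$ and condition on the weights $w'$ of the second factor. The matrices $\sum_jw'_jX_{ij}$ are PSD, so

$$\mathcal E_{\mathsf S\otimes\mathsf S'}(X)\le R(\mathsf S,\mathsf T)\,\mathcal E_{\mathsf T\otimes\mathsf S'}(X).$$

The same argument in the other factor proves the claim.

Thus $R(\mathsf S^{\otimes k},\mathsf U^{\otimes k})=L(\mathsf S)^k$, and both designs have batch size $B^k$. Take $\mathsf S$ from (10), and choose $k$ with $(1+\delta/t)^k>\lceil C\rceil^2$. An approximation within a factor of $C$ would again decide the halting problem. ∎
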